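# Sharp bounds on the convexity region of smooth penalties for binary quadratic programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Binary quadratic program; Continuation method; Generalized Fischer–Burmeister function; Nonseparable penalty

**Abstract.** Penalties built from NCP-functions have been recommended for the binary quadratic program because they are convex in a large part of the cube $[-1,1]^n$. We determine how large this part can be. We allow any penalty, separable or not, that does not increase along rays from the origin and has gradient norm at most $\sqrt n$. Fix $\mu\in(0,1]$ and $k\ge2$. For its Hessian to be at least $\mu I$ on a fixed fraction of the cube, such a penalty needs a $k$-th derivative of order $n^{k/2}$, and this order is attained. Separable penalties, including all generalized Fischer–Burmeister penalties, need order at least $n^{k-1}$. When the Lipschitz constant of the Hessian is a sufficiently large constant, the best fraction is $\exp(-\Theta(n^{3/4}))$, against $\exp(-\Theta(n))$ in the separable case. The penalties of optimal order come from a random construction with exponentially many terms, and their only local minimizers are the binary points. For penalties that are nonincreasing in each $|x_i|$, we also find the exact trade-off with the logarithmic barrier parameter.

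## 1. Introduction

Our subject is the binary quadratic program (BQP)

$$\min\ f(x)=x^TQx+c^Tx\quad\text{over}\quad x\in\{-1,1\}^n,\tag{1}$$

with $Q$ symmetric. Continuation methods [3,8,12] replace this NP-hard problem by a sequence of minimizations over $\Omega=(-1,1)^n$ of the smoothing function

$$\Phi(x,\alpha,\tau)=f(x)+\alpha P(x)+\tau B(x),\qquad B(x)=-\sum_{i=1}^n\ln(1-x_i^2),\tag{2}$$

where the penalty $P$ vanishes exactly at the binary points. Pan, Tan and Jiang [12] built $P$ from the Fischer–Burmeister function. Chen, Li and Wu [3] extended their choice to the family

$$\Psi_p(x)=\frac12\sum_{i=1}^n\big(\|(1+x_i,1-x_i)\|_p-2\big)^2,\qquad p>1.\tag{3}$$

The main analytic result of [3] is that, for $p\ge2$, each summand is strictly convex where $|x_i|>\sqrt{2^{1/3}-1}$. This large region of convexity is offered as a reason to prefer (3) to the constraints $x_i^2=1$. In $n$ dimensions, however, the region occupies only about $0.49^n$ of the cube.

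We ask how far this can be improved by any choice of penalty. The nonconvex part of a penalty can always be squeezed into thin layers, but its derivatives then become large. The Lipschitz constants of the gradient and the Hessian govern the step lengths in the analysis of gradient and Newton-type methods (see, e.g., [11]). We therefore bound the $k$-th derivative by $M$ and seek the largest fraction of the cube on which $\nabla^2P\succeq\mu I$, with $k\ge2$ and $\mu\in(0,1]$ fixed.

We consider penalties that do not increase along rays from the origin and satisfy $\|\nabla P\|\le\sqrt n$, as every $\Psi_p$ does. Let $n$ be large and let $M$ lie between a large constant and $e^{n/30}$. We prove that the largest fraction is

$$\exp\Big(-\Theta\big((n^{k/2}/M)^{1/(k-1)}\big)\Big),\tag{4}$$

where for $k\ge4$ our upper bound also requires $M\ge\sqrt n$. For separable penalties the same formula holds with $n^{k-1}$ in place of $n^{k/2}$. The main cases are as follows.

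| | Separable penalties | General penalties |
|---|---|---|
| Best fraction, $k=2$, $M$ a large constant | $e^{-\Theta(n)}$ | $e^{-\Theta(n)}$ |
| Best fraction, $k=3$, $M$ a large constant | $e^{-\Theta(n)}$ | $e^{-\Theta(n^{3/4})}$ |
| Least $M$ giving a fixed fraction in $(0,1)$ | $\Theta(n^{k-1})$ | $\Theta(n^{k/2})$ |

Thus coupling the variables does not change the order at $k=2$, but it gains a power of $n$ at every higher $k$. These results concern the geometry of (2). They make no claim about the quality of the solutions returned by a continuation algorithm.

The penalties in [3,8,12] are separable, as are those in [1,4,7], and we know of no earlier volume bound covering nonseparable ones. In sparse regularization, Selesnick and Bayram [14] used nonseparable penalties for the different purpose of keeping an objective globally convex. Our upper bounds adapt the change of variables behind the Alexandrov–Bakelman–Pucci estimate [2]. Our construction combines random coverings, in the spirit of Erdős and Rogers [5], with log-sum-exp smoothing [10]. It was suggested by the tilings of Kindler, O'Donnell, Rao and Wigderson [6], which build on work of Raz [13] and reduce the surface area of a cell from order $n$ to order $\sqrt n$; see [9] for convex cells. Those papers do not treat Hessians or higher derivatives, and we do not use their results.

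## 2. Continuous formulation based on admissible penalties

Let $\nu$ be the uniform probability measure on $\Omega$, and let $\|\cdot\|$ be the Euclidean norm. We write $\|D^jP(x)\|$ for the norm of the $j$-th derivative as a $j$-linear form. By polarization, it is at most $j^j/j!$ times the largest absolute value of a $j$-th derivative along a unit direction. The symbol $C_k$ denotes constants depending only on $k$.

A function $P$, continuous on $[-1,1]^n$ and $C^2$ on $\Omega$, is an *admissible penalty* if

- **(P1)** $P\ge0$, with equality exactly on $\{-1,1\}^n$;
- **(P2)** $\langle x,\nabla P(x)\rangle\le0$ on $\Omega$;
- **(P3)** $\|\nabla P(x)\|\le\sqrt n$ on $\Omega$.

It is *separable* if $P(x)=\sum_i h_i(x_i)$. Condition (P2) excludes functions that gain convexity by pulling points toward the center of the cube.

Every $\Psi_p$ is admissible. Indeed, $\varphi(t)=\|(1+t,1-t)\|_p-2$ is even and convex, with $\varphi(0)\in(-1,0)$, $\varphi(1)=0$ and $\varphi'(1)=1$. Hence $\varphi<0$ and $-1\le\varphi\varphi'\le0$ on $[0,1)$.

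The *convexity region* of $P$ is

$$E_\mu(P)=\{x\in\Omega:\nabla^2P(x)\succeq\mu I\}.$$

This is the set relevant to (2). Given $\alpha,\lambda>0$, the Hessian of $\Phi$ at $x$ is positive definite for all $\tau>0$ and all $Q$ with $2Q\succeq-\lambda I$ exactly when $x\in E_{\lambda/\alpha}(P)$.

In Sections 2 and 3 we fix an integer $k\ge2$ and $\mu\in(0,1]$. Let $V_k(n,M)$ be the supremum of $\nu(E_\mu(P))$ over admissible $P\in C^k(\Omega)$ with $\|D^kP\|\le M$ on $\Omega$. Let $V_k^{\rm sep}(n,M)$ be the same supremum over separable $P$. Put

$$s=\big(n^{k/2}/M\big)^{1/(k-1)}.\tag{5}$$

Three lemmas lead to the upper bound. The first is a standard inequality of Landau type.

**Lemma 2.1.** *Let $r\ge1$, and let $g$ be $C^r$ on an interval of length $\ell$, with $|g|\le G$ and $|g^{(r)}|\le M$. Then $|g'|\le C_r(G/\ell+M\ell^{r-1})$.*

**Proof.** The case $r=1$ is trivial. For $r\ge2$, the Taylor polynomial of degree $r-1$ at a point $t$ is bounded by $G+M\ell^r$ on the interval, and its derivative at $t$ is $g'(t)$. Rescale the interval to length one and use the equivalence of norms on polynomials of degree less than $r$. □

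**Lemma 2.2.** *Let $P\in C^k(\Omega)$ be admissible with $\|D^kP\|\le M$. Suppose that $k\in\{2,3\}$ or $M\ge\sqrt n$. Then*

$$\langle\nabla P(y)-\nabla P(x),y-x\rangle\ge-C_k\frac ns\|y-x\|^2\qquad\forall x,y\in E_\mu(P).$$

**Proof.** (i) If $k=2$, then $n/s=M$ and the claim is immediate.

(ii) Let $k=3$. Write $y=x+\ell v$ with $\|v\|=1$ and $\ell\ge0$, and set $g(t)=\langle\nabla P(x+tv),v\rangle$. Then $|g|\le\sqrt n$, $g'(0)\ge0$ and $|g''|\le M$. Therefore

$$g(0)-g(\ell)\le\min\{2\sqrt n,\ M\ell^2/2\}\le\ell\,(M\sqrt n)^{1/2}=\ell n/s.$$

(iii) Let $M\ge\sqrt n$ and put $\ell=(\sqrt n/M)^{1/(k-1)}\le1$, so that $\sqrt n/\ell=M\ell^{k-2}=n/s$. Fix any $x\in\Omega$, and call $v$ inward if $v_ix_i\le0$ for all $i$. For an inward unit vector $v$, we have $x+tv\in\Omega$ when $0\le t<\ell$.

Apply Lemma 2.1 with $r=k-1$ to $\langle\nabla P(x+tv),w\rangle$, where $w$ is any unit vector. This gives $\|\nabla^2P(x)v\|\le C_kn/s$. Every vector is the difference of two inward vectors with disjoint supports. Hence $\|\nabla^2P\|\le C_kn/s$ throughout $\Omega$, and the claim follows. □

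**Lemma 2.3.** *Let $P$ be admissible, $E=E_\mu(P)$ and $\kappa\ge6/\mu$. Suppose that $\langle\nabla P(y)-\nabla P(x),y-x\rangle\ge-\kappa\|y-x\|^2$ for all $x,y\in E$. Then*

$$\nu(E)\le\exp\Big(-\frac{\mu n}{12\kappa}\Big).$$

**Proof.** Define a $C^1$ map $T:\Omega\to\Omega$ by

$$T_i(x)=\tanh(\theta_i+g_i),\qquad \theta_i=\operatorname{artanh}x_i,\quad g_i=\partial_iP(x)/\kappa.$$

For $a\ne b$ we have $(\operatorname{artanh}a-\operatorname{artanh}b)(a-b)>(a-b)^2$. Together with the hypothesis, this shows that $T$ is injective on $E$. Its derivative is

$$DT=\operatorname{diag}(1-T_i^2)\left[\operatorname{diag}\Big(\frac1{1-x_i^2}\Big)+\frac1\kappa\nabla^2P\right].$$

Thus, on $E$,

$$\det DT\ge H(x)\prod_i\frac{1-T_i^2}{1-x_i^2},\qquad H(x)=\prod_i\Big(1+\frac\mu\kappa(1-x_i^2)\Big).$$

The function $\ln\cosh$ has derivative $\tanh$ and second derivative at most one. Consequently,

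$$\frac{1-T_i^2}{1-x_i^2}=\frac{\cosh^2\theta_i}{\cosh^2(\theta_i+g_i)}\ge\exp(-2x_ig_i-g_i^2).$$

By (P2) and (P3), the product of these factors is at least $e^{-n/\kappa^2}$. The change of variables formula gives $\int_E\det DT\,d\nu=\nu(T(E))\le1$, so $\int_EH\,d\nu\le e^{n/\kappa^2}$.

Since $1/(1+y)\le1-y/2$ on $[0,1]$ and $1-x_i^2$ has mean $2/3$, we also have $\int_\Omega H^{-1}d\nu\le e^{-\mu n/(3\kappa)}$. The Cauchy–Schwarz inequality now yields

$$\nu(E)^2\le\exp\Big(\frac n{\kappa^2}-\frac{\mu n}{3\kappa}\Big)\le\exp\Big(-\frac{\mu n}{6\kappa}\Big).\qquad\square$$

**Proposition 2.1.** *There are $c,C,M_0>0$, depending only on $k$ and $\mu$, such that the following hold for all $n\ge1$ and $M\ge M_0$.*

*(a) If $k\in\{2,3\}$ or $M\ge\sqrt n$, then $V_k(n,M)\le e^{-cs}$.*

*(b) $\exp(-CnM^{-1/(k-1)})\le V_k^{\rm sep}(n,M)\le\exp(-cnM^{-1/(k-1)})$.*

**Proof.** (a) Apply Lemmas 2.2 and 2.3 with $\kappa=C_kn/s$. Since $n/s\ge M^{1/(k-1)}$, we have $\kappa\ge6/\mu$ when $M_0$ is large.

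(b) Let $P=\sum_ih_i(x_i)$. By (P3), $\sum_i\sup|h_i'|^2\le n$, so $\sup|h_i'|\le\sqrt2$ for at least $n/2$ indices. Fix such an index. Lemma 2.1, applied to $h_i'$ on intervals of length $M^{-1/(k-1)}$, gives $|h_i''|\le\kappa:=C_kM^{1/(k-1)}$. We may assume $\kappa\ge1$.

Condition (P2) on the $i$-th axis gives $th_i'(t)\le0$, and hence $\int_{-1}^1h_i''\le0$. If $h_i''\ge\mu$ on a fraction $\theta$ of $(-1,1)$, it follows that $\mu\theta\le\kappa(1-\theta)$. Thus $\theta\le\kappa/(\kappa+\mu)\le e^{-\mu/(2\kappa)}$. Since $E_\mu(P)$ is a product set, the upper bound follows.

For the lower bound, fix a smooth odd function $\gamma:\mathbb R\to[-1,1]$ with $\gamma(t)\ge t$ on $[0,1]$ and $\gamma=1$ on $[1,\infty)$. For $0<\delta\le1/2$, define an even function $h$ by

$$h'(t)=t-\gamma(t/\delta),\qquad h(1)=0.$$

Then $-1\le h'<0$ on $(0,1)$, so $P=\sum_ih(x_i)$ is admissible. Moreover $\|D^kP\|\le C_k\delta^{1-k}$, and $h''(t)=1$ for $|t|\ge\delta$. Take $\delta=(C_k/M)^{1/(k-1)}$ and use $(1-\delta)^n\ge e^{-2\delta n}$. □

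## 3. A nonseparable penalty for BQP

We now attain the order in Proposition 2.1(a). We add to $\Psi_2$ a function made of many shallow quadratic wells with random centers. Its gradient is too small to create new stationary points, but inside each well its Hessian outweighs the concavity of $\Psi_2$. The difficulty is to bound its derivatives at points where many wells overlap.

Let $\varepsilon\in(0,1/2]$ be a constant to be chosen, let $n$ be large, and let

$$R=\varepsilon\sqrt n,\qquad K=192/\varepsilon,\qquad e^{-n/20}\le u\le1/2500.\tag{6}$$

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put

$$\eta(t)=e^t\chi(t)^{6k},\qquad \omega(y)=\chi(4y-2)\ln y,$$

where $\omega(y)=0$ for $y\le1/2$. For a finite set $Z\subset\mathbb R^n$ and $z\in Z$, define

$$t_z(x)=\frac{R^2-\|x-z\|^2}{2uR^2},\qquad N=1+\sum_{z\in Z}\eta(t_z),\qquad \pi_z=\frac{\eta(t_z)}N,$$

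and set

$$U=-uR^2\Big(\ln N+\sum_{z\in Z}\omega(\pi_z)\Big).\tag{7}$$

The function $U$ is $C^\infty$. Let $G$ be the open set of $x\in\Omega$ at which $\pi_z(x)>3/4$ for some $z$. Near such a point, $\eta(t_z)>3$, so $t_z>1$, and all the other terms $\omega(\pi_{z'})$ vanish. Hence $U=-uR^2t_z$ there, and

$$\nabla^2U=I\quad\text{on }G.\tag{8}$$

To choose $Z$, take a homogeneous Poisson process in $\mathbb R^n$ whose mean number of points in a ball of radius $R$ is

$$\Lambda=\begin{cases}ne^{-un}&\text{if }un\le1/100,\\ e^{-un}&\text{if }un>1/100.\end{cases}$$

Let $Z$ consist of its points in $\Gamma=\{z:\|z\|\le2\sqrt n\}$. The discarded points are farther than $R$ from the cube, so they would not contribute to (7) there.

**Lemma 3.1.** *With probability at least $1-e^{-n}$, for every $a\in[0,1]$ and every $y\in\mathbb R^n$,*

$$\#\{z\in Z:\|z-y\|\le(1-a)R\}\le\frac K{(a+u)^2}.\tag{9}$$

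**Proof.** For each $\delta\in\{1/2,1/4,\ldots\}$, choose a $\delta R$-net of $\Gamma$ with at most $(1+4/(\varepsilon\delta))^n\le e^{4n/(\varepsilon\delta)}$ points. The number of points of $Z$ within distance $(1+u-\delta)R$ of a given net point is Poisson, with mean

$$m\le\Lambda e^{(u-\delta)n}\le ne^{-\delta n}\le\frac2{e\delta}e^{-\delta n/2}.$$

Put $j=\lceil12/(\varepsilon\delta^2)\rceil\ge2/\delta$. The probability that this number is at least $j$ is at most

$$(em/j)^j\le e^{-\delta nj/2}\le e^{-6n/(\varepsilon\delta)}.$$

Summing over all net points and all $\delta$ gives a failure probability of at most $\sum_\delta e^{-2n/(\varepsilon\delta)}\le e^{-n}$.

Suppose no failure occurs. Given $a$, choose $\delta$ with $(a+u)/4<\delta\le(a+u)/2$. Projecting $y$ onto $\Gamma$ does not increase its distance from any point of $Z$. The points counted in (9) therefore lie within $(1-a+\delta)R\le(1+u-\delta)R$ of a single net point. There are at most $12/(\varepsilon\delta^2)\le K/(a+u)^2$ of them. □

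**Lemma 3.2.** *For large $n$, each fixed $x\in\Omega$ belongs to $G$ with probability at least $e^{-105un}$.*

**Proof.** We use the facts that $t_z(x)\ge2$ exactly when $\|x-z\|\le R\sqrt{1-4u}$, and that $(1-4u)^{n/2}\ge e^{-4un}$.

(i) Let $un>1/100$. Suppose exactly one point $z$ lies within $R$ of $x$, and that it satisfies $t_z(x)\ge2$. Then $\pi_z(x)\ge e^2/(1+e^2)>3/4$. This event has probability

$$\Lambda e^{-\Lambda}(1-4u)^{n/2}\ge e^{-1-5un}\ge e^{-105un}.$$

(ii) Let $un\le1/100$. Let $r_1<r_2<\cdots$ be the distances from $x$ to the points of the whole process, and put $t_i=(R^2-r_i^2)/(2uR^2)$. The numbers $A_i=\Lambda(r_i/R)^n$ form a Poisson process of rate one on $(0,\infty)$. Put

$$\beta=\frac1{4un},\qquad Y=\sum_{i\ge2}(A_1/A_i)^\beta.$$

Given $A_1$, the mean of $Y$ is $\int_{A_1}^\infty(A_1/a)^\beta da=A_1/(\beta-1)$. Hence $\mathbb EY=1/(\beta-1)\le5un$. The three conditions

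$$r_1\ge R/2,\qquad t_1\ge2,\qquad Y\le1/6$$

therefore fail with probabilities at most $n2^{-n}$, $e^{-n/2}$ and $30un$, respectively. Since $u\ge e^{-n/20}$, all three hold with probability at least $1-31un\ge e^{-62un}$.

When they hold,

$$t_1-t_i=\frac{r_i^2-r_1^2}{2uR^2}\ge\frac{r_1^2}{uR^2}\ln\frac{r_i}{r_1}\ge\beta\ln\frac{A_i}{A_1}.$$

Since $\eta(t)\le e^t$, we obtain $N/\eta(t_1)\le e^{-2}+1+Y<4/3$. Thus $x\in G$. □

The bound (9) allows many wells to overlap at one point. However, it prevents many of their centers from lying far along any one direction, and this is enough to control the derivatives.

**Lemma 3.3.** *If $Z$ satisfies (9), then everywhere on $\mathbb R^n$,*

$$|U|\le C_k\varepsilon n,\qquad \|D^jU\|\le C_k\,\varepsilon^{-j/6}R\,(uR)^{1-j}\quad(1\le j\le k).$$

*In particular, $\|\nabla U\|\le C_k\varepsilon^{5/6}\sqrt n$.*

**Proof.** Fix $x$ and a unit vector $v$. Only the points of $Z_x=\{z\in Z:\|x-z\|<R\}$ contribute to $U$ and its derivatives at $x$. By (9), $|Z_x|\le K/u^2$. Since $\sum_z\pi_z<1$, at most one $z$ has $\pi_z(x)\ge1/2$, and all other terms $\omega(\pi_z)$ vanish near $x$.

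*Step (1): The value of $U$.* We have $1\le N\le2Ku^{-2}e^{1/(2u)}$, and $|\omega|\le\ln2$ on $[0,1]$. Hence

$$|U|\le R^2\big(\tfrac12+u\ln(4K)+2u\ln(1/u)\big)\le C_k\varepsilon n.$$

*Step (2): A sixth moment bound.* For $z\in Z_x$, put $a_z=\langle x-z,v\rangle/R\in[-1,1]$. If $\pm a_z\ge t>0$, then

$$\|x\mp tRv-z\|^2\le(1-t^2)R^2\le(1-t^2/2)^2R^2.$$

By (9), at most $8K/t^4$ points of $Z_x$ satisfy $|a_z|\ge t$. Therefore

$$\sum_{z\in Z_x}|a_z|^6\le\int_0^16t^5\cdot8Kt^{-4}\,dt=24K.$$

Since also $|Z_x|u^6\le K$, Minkowski's inequality gives

$$\Big(\sum_{z\in Z_x}(|a_z|+u)^6\Big)^{1/6}\le3K^{1/6}.\tag{10}$$

*Step (3): The derivatives.* Restrict all functions to the line $\sigma\mapsto x+uR\sigma v$ and differentiate at $\sigma=0$. Then $t_z'=-a_z$, $t_z''=-u$, and the higher derivatives of $t_z$ vanish.

For $l\le k$ we have $|\eta^{(l)}|\le C_k(\eta+\eta^{5/6})$. This is clear outside $[0,1]$, and on $[0,1]$ it follows from $|\eta^{(l)}|\le C_k\chi^{5k}$. By the chain rule, Hölder's inequality, (10) and $N\ge1$, we obtain for $1\le j\le k$

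$$\begin{aligned}\sum_z\big|(\eta\circ t_z)^{(j)}\big|&\le C_k\sum_{z\in Z_x}\big(\eta(t_z)+\eta(t_z)^{5/6}\big)(|a_z|+u)\\&\le C_k\big(2N+3K^{1/6}N^{5/6}\big)\le C_k\varepsilon^{-1/6}N.\end{aligned}$$

Thus the ratios $N^{(j)}/N$ and $(\eta\circ t_z)^{(j)}/N$ are bounded in absolute value by $C_k\varepsilon^{-1/6}$. By the chain and quotient rules, the $j$-th derivatives of $\ln N$, $\pi_z$ and $\omega(\pi_z)$ are bounded by $C_k\varepsilon^{-j/6}$. At most one term $\omega(\pi_z)$ contributes to (7). Multiplying by $uR^2$, dividing by $(uR)^j$ to undo the rescaling, and polarizing completes the proof. □

**Proposition 3.1.** *There are $C,M_0,n_0$, depending only on $k$, with the following property. For $n\ge n_0$ and $M_0\le M\le e^{n/30}$, there is an admissible $C^\infty$ penalty $P$ such that:*

*(a) $P$ and $\Psi_2$ have the same stationary points on $[-1,1]^n$ and coincide near them. In particular, the local minimizers of $P$ on the cube are exactly the binary points.*

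*(b) $\|D^kP\|\le M$ on the cube.*

*(c) $\nu(E_1(P))\ge e^{-Cs}$. Hence $V_k(n,M)\ge e^{-Cs}$.*

**Proof.** Let $u$ satisfy (6); its value is chosen in part (b). By Lemma 3.2 and Fubini's theorem, $\mathbb E\,\nu(G)\ge e^{-105un}$. By Lemma 3.1, some realization of $Z$ therefore satisfies both (9) and

$$\nu(G)\ge e^{-105un}-e^{-n}.\tag{11}$$

With this $Z$, define

$$q(x)=\frac1n\sum_ix_i^2(1-x_i^2),\qquad\zeta=\chi(30q-1),\qquad P=\Psi_2+2\zeta U.$$

On the cube, $\|\nabla q\|\le2/\sqrt n$ and $\|D^jq\|\le24/n$ for $j\ge2$. The chain rule gives

$$\|\nabla\zeta\|\le C_k/\sqrt n,\qquad\|D^j\zeta\|\le C_k/n\quad(2\le j\le k).\tag{12}$$

By (12) and Lemma 3.3, we can fix $\varepsilon$, depending only on $k$, so that on the cube

$$|2\zeta U|\le n/10^4,\qquad\|\nabla(2\zeta U)\|\le\sqrt n/2000.\tag{13}$$

(a) We use the estimates (A.1) for $\Psi_2$ from Appendix A. They give $\|\nabla\Psi_2\|\le\frac56\sqrt n$, so (P3) follows from (13).

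On the relatively open set $\{q<1/30\}$, which contains the binary points, we have $P=\Psi_2$. Now let $q(x)\ge1/30$, and put $d_i=x_i(1-x_i^2)$. The direction $d$ is feasible for the cube at $x$, and $\|d\|\le\sqrt n$. By (A.1) and the Cauchy–Schwarz inequality,

$$\Psi_2\ge\frac{nq^2}8\ge\frac n{7200},\qquad\langle x,\nabla\Psi_2\rangle\le-\frac{nq}2\le-\frac n{60},\qquad\langle d,\nabla\Psi_2\rangle\le-\frac{nq^2}2\le-\frac n{1800}.$$

With (13), these give $P(x)>0$, $\langle x,\nabla P(x)\rangle<0$ and $\langle d,\nabla P(x)\rangle<0$. Hence $P$ is admissible, and neither $P$ nor $\Psi_2$ has a stationary point with $q\ge1/30$. Finally, $\Psi_2$ is strictly decreasing in each $|x_i|$ on the cube, so its only local minimizers there are the binary points.

(b) Put $\ell=u\sqrt n$. Since $\varepsilon$ is now fixed, Lemma 3.3 gives $|U|\le C_kn$ and $\|D^jU\|\le C_k\sqrt n\,\ell^{1-j}$ for $1\le j\le k$. The $k$-th derivative of $\Psi_2$ is bounded by $C_k$ on the cube. Leibniz's rule and (12) yield

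$$\|D^kP\|\le C_k\Big(1+\sum_{j=1}^{k-1}\ell^{1-j}+\sqrt n\,\ell^{1-k}\Big)\le L\big(1+\sqrt n\,\ell^{1-k}\big),$$

where $L\ge1$ depends only on $k$. Choose $u$ by

$$un=(2L)^{1/(k-1)}s.\tag{14}$$

Then $\sqrt n\,\ell^{1-k}=M/(2L)$, so (b) holds if $M_0\ge2L$. Moreover,

$$n^{-1/2}e^{-n/30}\le u\le(2L/M_0)^{1/(k-1)}.$$

Thus this choice satisfies (6) when $M_0$ and $n_0$ are large.

(c) On $G\cap\{q>1/15\}$, the function $\zeta$ is locally equal to one. By (8) and (A.1), $\nabla^2P\succeq-I+2I=I$ there.

Under $\nu$, the variables $x_i^2(1-x_i^2)$ are independent, take values in $[0,1/4]$, and have mean $2/15$. Hoeffding's inequality gives $\nu\{q\le1/15\}\le e^{-32n/225}$. Combining this with (11), for large $n$ we get

$$\nu(E_1(P))\ge e^{-105un}-e^{-n/10}\ge e^{-106un}.$$

The last step uses $e^{-105un}-e^{-106un}\ge un\,e^{-106un}\ge e^{-n/10}$, which follows from (6). Now apply (14). □

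Propositions 2.1(a) and 3.1 together prove (4) in the stated range. For $k\ge4$ and $M_0\le M<\sqrt n$, the construction remains valid, but we have not proved a matching upper bound. This restriction does not affect the following consequence.

**Corollary 3.1.** *Fix $k\ge2$, $\mu\in(0,1]$ and $\theta\in(0,1)$, and let $n\to\infty$. Consider admissible $C^k$ penalties with $\nu(E_\mu(P))\ge\theta$.*

*(a) The infimum of $\sup_\Omega\|D^kP\|$ is $\Theta(n^{k/2})$. Over separable penalties it is $\Theta(n^{k-1})$.*

*(b) The bound $O\big(n^{k-1}/(\ln n)^{k/2-1}\big)$ is attained by a sum of penalties from Proposition 3.1 that uses only $n^{O(1)}$ centers.*

**Proof.** (a) Take $M=An^{k/2}$ with $A>0$ constant. For large $n$, both Proposition 2.1(a) and Proposition 3.1 apply, with $s=A^{-1/(k-1)}$. They give $V_k(n,M)<\theta$ for small $A$ and $V_k(n,M)>\theta$ for large $A$. Since $V_k$ is nondecreasing in $M$, the first claim follows. The second follows in the same way from Proposition 2.1(b).

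(b) The ball $\Gamma$ is covered by $(1+4/\varepsilon)^n$ balls of radius $R$. By (6) and (9), the construction in dimension $n$ therefore uses $e^{O(n)}$ centers.

Put $m=\lceil30k\ln n\rceil$ and split the variables into blocks of sizes between $m$ and $2m$. Apply Proposition 3.1 to each block with $M=An^{k-1}m^{1-k/2}$. This is allowed because $M_0\le M\le n^k\le e^{m/30}$ for large $n$. The sum $P$ of the block penalties is admissible, has $\|D^kP\|\le M$, and uses $n^{O(1)}$ centers. Furthermore,

$$-\ln\nu(E_1(P))\le C\,\frac nm\Big(\frac{(2m)^{k/2}}M\Big)^{1/(k-1)}=C\big(2^{k/2}/A\big)^{1/(k-1)}.$$

This is at most $\ln(1/\theta)$ when $A$ is large. □

For $k\ge3$, part (b) beats every separable admissible penalty with a formula of polynomial size. We do not know whether such a formula can attain the optimal order $n^{k/2}$.

## 4. Convexity of the global smoothing function

Proposition 3.1 of [3] concerns two kinds of convexity of (2): on the whole cube for large $\tau$, and on a subset for all $\tau>0$. We now find their exact trade-off at a common value of $\alpha$. In place of a derivative bound, we assume that the barrier convexifies the penalty. We also strengthen (P2) to

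$$x_i\,\partial_iP(x)\le0\qquad\forall x\in\Omega,\ i=1,\ldots,n,\tag{15}$$

which every $\Psi_p$ satisfies.

Write $b(t)=-\ln(1-t^2)$. Then $b''(t)=2(1+t^2)/(1-t^2)^2$ increases with $|t|$. For $\alpha,\tau,\lambda>0$, put

$$w(t)=\frac{\tau b''(t)}{\lambda+\tau b''(t)},\qquad W=\int_0^1w(t)\,dt.$$

**Proposition 4.1.** *Consider admissible penalties $P$ that satisfy (15) and for which $\alpha P+\tau B$ is convex on $\Omega$. For every $n\ge1$, the following hold.*

*(a) Every such penalty satisfies $\nu(E_{\lambda/\alpha}(P))\le W^n$.*

*(b) The supremum of $\nu(E_{\lambda/\alpha}(P))$ equals $W^n$, even over separable penalties.*

**Proof.** (a) Put $F=B+(\alpha/\tau)P$ and $E=E_{\lambda/\alpha}(P)$. By (15) and continuity, $\partial_iF=0$ where $x_i=0$. Convexity and (15) then show that $\partial_iF(x)$ lies between $0$ and $b'(x_i)$. Hence the map $T:\Omega\to\Omega$ given by

$$T_i(x)=(b')^{-1}(\partial_iF(x))$$

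satisfies $|T_i(x)|\le|x_i|$.

If $T(x)=T(y)$ with $x\ne y$, then $F$ is affine on the segment joining them. This is impossible for $x\in E$, where $\nabla^2F\succ0$. So $T$ is injective on $E$. Moreover, on $E$,

$$\det DT=\frac{\det\nabla^2F}{\prod_ib''(T_i)}\ge\prod_i\frac{b''(x_i)+\lambda/\tau}{b''(T_i)}\ge\prod_i\frac1{w(T_i)}.$$

Changing variables gives

$$\nu(E)\le\int_E\prod_iw(T_i)\,\det DT\,d\nu\le\int_\Omega\prod_iw(y_i)\,d\nu(y)=W^n.$$

(b) Divide $[0,1]$ into equal intervals $[a,a+\ell]$ with $\ell<\min\{1,\alpha/\lambda\}$. On each interval, take the step function equal to $-\tau b''(a)$ on the first fraction $1-w(a)$ and to $\lambda$ on the rest. Its integral is zero.

Multiply each of the two steps by a rescaled copy of one trapezoidal function that vanishes only at its endpoints and equals its maximum value $1$ on a fraction $1-\ell$ of its domain. This gives a continuous function $g$ on $[0,1]$, still with integral zero over each interval.

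Define $h$ by $\alpha h''=g$, $h'(0)=0$ and $h(1)=0$, and extend it evenly. On $[0,1]$ we have $-1\le h'\le0$, and $h'$ vanishes only at the division points. Thus $\sum_ih(x_i)$ is admissible and satisfies (15). Since $b''$ is increasing on $[0,1)$, we also have $\alpha h''+\tau b''\ge0$.

Finally, $\alpha h''=\lambda$ on a subset of $[0,1]$ of measure $(1-\ell)\sum_a\ell\,w(a)$. This tends to $W$ as $\ell\to0$. □

Since $\int_0^1dt/b''(t)=\pi/2-4/3$, we have

$$W=1-\Big(\frac\pi2-\frac43\Big)\frac\lambda\tau+O\Big(\frac{\lambda^2}{\tau^2}\Big).$$

Consider the admissible penalties that satisfy (15) and have $\nu(E_{\lambda/\alpha}(P))\ge1/2$. By Proposition 4.1, the infimum over these penalties of the barrier parameter needed to make $\alpha P+\tau B$ convex is

$$\Big(\frac{\pi/2-4/3}{\ln2}+o(1)\Big)\lambda n\qquad(n\to\infty).$$

## Appendix A

We have $\Psi_2(x)=\sum_i\psi(x_i)$, where $\psi(t)=\frac12\big(2-\sqrt{2+2t^2}\big)^2$. The proof of Proposition 3.1 uses the following estimates for $|t|\le1$:

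$$\psi(t)\ge\frac{(1-t^2)^2}8,\qquad-t\psi'(t)\ge\frac{t^2(1-t^2)}2,\qquad|\psi'(t)|\le\frac56,\qquad\psi''(t)\ge-1.\tag{A.1}$$

To verify them, put $r=\sqrt{2+2t^2}\in[\sqrt2,2]$. Direct computation gives

$$\psi=\frac{2(1-t^2)^2}{(2+r)^2},\qquad\psi'=-2t\Big(\frac2r-1\Big)=-\frac{4t(1-t^2)}{r(2+r)},\qquad\psi''=2-\frac8{r^3}.$$

The first two estimates follow from $r\le2$. The last two follow from $r\ge\sqrt2$ and $2\sqrt2-2<5/6$. □

## References

[1] D. Banerjee, S. Mahapatra, K.N. Chaudhury, Local-minima-preserving continuous relaxation of Ising problems, arXiv:2606.30333, 2026.

[2] L.A. Caffarelli, X. Cabré, Fully Nonlinear Elliptic Equations, American Mathematical Society, 1995.

[3] J.-S. Chen, J.-F. Li, J. Wu, A continuation approach for solving binary quadratic program based on a class of NCP-functions, Applied Mathematics and Computation 219 (2012) 3975–3992.

[4] M. De Santis, F. Rinaldi, Continuous reformulations for zero–one programming problems, Journal of Optimization Theory and Applications 153 (2012) 75–84.

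[5] P. Erdős, C.A. Rogers, Covering space with convex bodies, Acta Arithmetica 7 (1962) 281–285.

[6] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson, Spherical cubes and rounding in high dimensions, in: Proceedings of the 49th IEEE Symposium on Foundations of Computer Science, 2008, pp. 189–198.

[7] S. Lucidi, F. Rinaldi, Exact penalty functions for nonlinear integer programming problems, Journal of Optimization Theory and Applications 145 (2010) 479–488.

[8] W. Murray, K.-M. Ng, An algorithm for nonlinear optimization problems with binary variables, Computational Optimization and Applications 47 (2010) 257–288.

[9] A. Naor, O. Regev, An integer parallelotope with small surface area, Journal of Functional Analysis 285 (2023) 110122.

[10] Yu. Nesterov, Smooth minimization of non-smooth functions, Mathematical Programming 103 (2005) 127–152.

[11] Yu. Nesterov, B.T. Polyak, Cubic regularization of Newton method and its global performance, Mathematical Programming 108 (2006) 177–205.

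[12] S.-H. Pan, T. Tan, Y. Jiang, A global continuation algorithm for solving binary quadratic programming problems, Computational Optimization and Applications 41 (2008) 349–362.

[13] R. Raz, A counterexample to strong parallel repetition, SIAM Journal on Computing 40 (2011) 771–777.

[14] I.W. Selesnick, İ. Bayram, Enhanced sparsity by non-separable regularization, IEEE Transactions on Signal Processing 64 (2016) 2298–2313.
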